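\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Change Identification in Multi-Play Bandits\\ with Three Plays per Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-play bandit, the player selects a set of arms and observes their average reward. When one of $K$ arms changes, Ghatak's group exploration locates it by playing $\log_2K$ super arms. We ask what is possible when the next change arrives before such a search can finish. A uniformly random arm may change once every $\ell$ slots, with $\ell$ fixed and the means on a finite grid. We count the \emph{stale} arms, whose current means the player has wrong. Let $\nu$ be the larger of the normalized noise variance and the reciprocal of the largest permitted set size. We show that the minimax number of stale arms is
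\[
K\nu^{\min\{\ell,2\}/2}+K^{2/(\ell+2)},
\]
up to arbitrarily small losses in the exponents. For $\ell\ge3$ the first term is tight up to constants. Whenever that term dominates by a power of $K$, three plays per change give a mean identification latency of $\Theta(K\nu)$ slots, and no larger fixed number of plays improves this order. No fixed code achieves this: the optimum among non-adaptive players is $K\nu^{\ell/(\ell+2)}$, in the same sense. Our algorithm runs all stages of many searches in the same plays and separates them by successive cancellation.
\end{abstract}

\section{Introduction}
An access point that serves many devices must keep its picture of their states up to date. Polling them one at a time is slow, but it can often address a group and measure the aggregate response. Ghatak~\cite{ghatak} models this as a non-stationary bandit in which one uniformly chosen arm changes at a time, and a set of arms can be played for its average reward. His algorithm \texttt{TS-GE} finds the changed arm in a group exploration (GE) phase. This phase plays $\log_2K$ super arms, one for each bit of the arm index.

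The method needs at least $\log_2K$ plays between consecutive changes, even without noise. With fewer plays, unidentified changes accumulate. The backlog is also useful, because a play that contains many changed arms returns a count, and a count can carry more than one bit. We determine how large the backlog must be.

\subsection{Related Work}
{\bf Non-stationarity:} Work on switching bandits with single plays concentrates on regret~\cite{auer,suk}. Like GE, we are concerned with locating changes, whether or not they affect the best arm. Maintaining an approximate answer under a steady stream of random changes is the viewpoint of Anagnostopoulos {\it et al.}~\cite{evolving}, who study sorting. Castro and T\'anczos~\cite{castro} detect an evolving sparse signal by sampling single coordinates.

{\bf Coin weighing:} Without noise or further changes, our problem is coin weighing~\cite{erdos}. Random pools identify $d=K^{\theta}$ defective items with $(2+o(1))\,d\ln(K/d)/\ln d$ tests~\cite{feige}, and Bshouty~\cite{bshouty} attains this count adaptively and efficiently. Equating it with $\ell d$ predicts our term $K^{2/(\ell+2)}$. Bshouty, and Martinsson and Su~\cite{mastermind}, also let one counting query advance several searches. Noisy static versions are studied in~\cite{tan,li}. Our non-adaptive result is a dynamic counterpart of the static trade-off between signal-to-noise ratio (SNR) and number of measurements~\cite{reeves}.

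{\bf Adaptive sensing:} Arias-Castro, Cand\`es and Davenport~\cite{acd} prove an SNR floor that adaptivity cannot remove. Malloy and Nowak~\cite{malloy} operate near this floor with $O(\log(K/d))$ measurements per non-zero entry. In the related model of stable sparse recovery, Indyk, Price and Woodruff~\cite{ipw} use $O(\log\log(K/d))$ general linear measurements per entry. We borrow their idea that the SNR grows as the candidate set shrinks, so that later stages can take larger steps. We combine it with superposition and successive cancellation~\cite{cover,barron}. To our knowledge, no earlier scheme reaches the floor with a bounded number of noisy subset averages per change.

\subsection{Motivation and Contribution}
The contributions are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item We introduce pipelined group exploration (\texttt{PGE}). With three plays per change, it leaves $O(K\nu+K^{2/5+\varepsilon})$ arms stale. It tolerates changes that occur during a search.
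\item We prove lower bounds for all adaptive players. They match the exponents of \texttt{PGE} for every fixed $\ell$, every noise level $\sigma\le1$ and every limit on the set size.
\item We also determine the exponents for non-adaptive players, which include any fixed schedule of Hamming super arms. The gain from adaptivity can be polynomial in $K$.
\end{itemize}
Section~II gives the model and Section~III the algorithm. Section~IV contains the analysis and the main theorems, which Section~V discusses. Section~VI concludes. The longer proofs are in the appendices.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Plays per change} & \textbf{Single plays} & \textbf{Best fixed code} & \textbf{Best adaptive player}\\ \hline
$\ell=1$ & $\Theta(1)$ & $\nu^{1/3+o(1)}$ & $\nu^{1/2+o(1)}$\\
$\ell=2$ & $\Theta(1)$ & $\nu^{1/2+o(1)}$ & $\nu^{1+o(1)}$\\
$\ell\ge3$ & $\Theta(1)$ & $\nu^{\ell/(\ell+2)+o(1)}$ & $\Theta(\nu)$\\ \hline
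\end{tabular}
\caption{Minimax fraction of stale arms as $K\to\infty$ and then $\nu\to0$.}
\label{tab}
\end{table}

\section{Problem Setup}
{\bf Reward distribution:} The mean of arm $i\in\{1,\dots,K\}$ in slot $t$ is a known offset plus $\Delta x_i(t)$, where $x_i(t)\in\{0,\dots,Q\}$ is its \emph{level} and $Q\ge1$. We subtract the offsets and scale so that $\Delta=1$. The reward is then $x_i(t)+\eta_i(t)$. Given the levels, the $\eta_i(t)$ are independent, with mean zero and variance at most $\sigma^2\le1$. This includes Gaussian and truncated Gaussian rewards. The model parameters and $x(0)$ are known.

{\bf Multiple plays:} In slot $t$, the player chooses a set $S_t$ with $1\le|S_t|\le m$ and observes only the average $R_\pi(t)$ of the rewards in $S_t$. The model of~\cite{ghatak} has $m=K$, and single plays have $m=1$. Put
\[
\nu=\max\{\sigma^2,1/m\}\in[1/K,1].
\]

\subsection{Non-stationarity model}
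Time is divided into episodes of $\ell$ slots, where $\ell$ is a positive integer. For each episode $e$, an arm $I_e$ is drawn independently and uniformly. Only this arm may change in episode $e$, and at most once. An adversary who knows all the draws fixes the slots of the changes and the new levels before play begins. An \emph{environment} consists of such an adversary and the noise laws.

\subsection{Policy Design}
After each slot, the player announces an estimate $\hat x(t)$. Arm $i$ is \emph{stale} if $\hat x_i(t)\ne x_i(t)$. We write $\|\cdot\|_0$ for the number of non-zero entries.

\begin{definition}
The minimax staleness over $T$ slots is
\[
\Phi=\inf_{\rm players}\ \sup_{\rm environments}\ \frac1T\sum_{t=1}^T\E\|\hat x(t)-x(t)\|_0 .
\]
We write $\Phi_{\rm NA}$ when the infimum is over non-adaptive players, who choose all the sets $S_t$ in advance, possibly at random.
\end{definition}

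With one change per episode, $\ell$ times the staleness is the number of stale arm-slots per change. We call this the mean identification latency.

\section{\texttt{PGE}: Algorithm Description and Features}
A search has $J$ stages, and stage $j$ shrinks the candidate set by a factor $r_j$. Every play serves all the stages, each working on different arms.

The inputs are $\gamma\in(0,1/100]$ and integers $r_1,\dots,r_J\ge2$. Put $P_0=1$, $P_j=r_1\cdots r_j$ and $P=P_J$. The aim is to keep $O(K/P)$ arms stale. Define
\begin{gather*}
\beta=\gamma/\ell,\qquad \kappa=2(1+13\gamma)/\ell,\qquad V_j=P_j^{\kappa},\qquad \delta_j=r_j^{-\beta},\\
B=\lceil K^{4\beta}\rceil,\qquad G=\lceil J/\gamma\rceil,\qquad k=\left\lceil\frac{\lceil K/B\rceil}{GP}\right\rceil,\\
M=\lfloor(1-6\gamma)\ell k\rfloor,\qquad L=(G+J-1)M,\qquad f=\lfloor kK^{-3\beta}\rfloor .
\end{gather*}

\subsection{Blocks, groups and cells}
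Start from $\hat x=x(0)$. Split the arms into $B$ fixed \emph{blocks} of size at most $\lceil K/B\rceil$, and visit the blocks cyclically for $L$ slots each. The estimate is updated only at the end of a visit. For a visit in slots $t_0+1,\dots,t_0+L$, define on the visited block
\[
z=x(t_0)-\hat x,\qquad h(t)=x(t)-x(t_0).
\]
The visit tries to recover $z$. Arms with $z_i\ne0$ are \emph{targets}, and $h$ is the \emph{drift}.

At the start of the visit, place the arms of the block by a fresh uniform injection into $G$ \emph{groups} of $kP$ positions each. Divide each group into $kr_1$ equal stage-$1$ \emph{cells}. For $j\ge2$, divide each stage-$(j-1)$ cell into $r_j$ equal stage-$j$ cells. A stage-$j$ cell has $P/P_j$ positions, so a stage-$J$ cell is a single position.

\subsection{Superposed plays}
A visit consists of $G+J-1$ \emph{batches} of $M$ slots. In batch $b$, stage $j$ works on group $b-j+1$. If there is no such group, the stage is idle and is omitted from all sums below.

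Stage $j$ has a list $\mathcal C_j$ of at most $kr_j$ stage-$j$ cells. Let $u_j\in\mathbb Z^{\mathcal C_j}$ contain the sums of $z$ over these cells. The stage outputs an estimate $\hat u_j$ in
\[
\mathcal U_j=\{u\in\mathbb Z^{\mathcal C_j}:\ \|u\|_0\le k,\ \|u\|_2^2\le2Q^2k\}.
\]
The list $\mathcal C_1$ contains all stage-$1$ cells of its group. For $j\ge2$, the list $\mathcal C_j$ contains the children of the cells in the support of the previous batch's $\hat u_{j-1}$.

In each slot and for every $j$, select each cell of $\mathcal C_j$ independently with probability $V_j/k$. Let $a_{j,t}\in\{0,1\}^{\mathcal C_j}$ record the selection, and let $S_t$ consist of the arms in all selected cells. Playing $S_t$ reveals
\begin{equation}\label{eq:y}
y_t=\sum_j\langle a_{j,t},u_j\rangle+\sum_{i\in S_t}h_i(t)+\sum_{i\in S_t}\eta_i(t),
\end{equation}
because $y_t=|S_t|R_\pi(t)-\sum_{i\in S_t}\hat x_i$. If $S_t$ is empty, then $y_t=0$ is known. If $|S_t|>m$, the slot is \emph{erased}. In these two cases the player plays arm $1$ instead and ignores the result.

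\subsection{Successive cancellation}
After each batch, decode the stages in the order $j=J,\dots,1$. A \emph{hypothesis} for stage $j$ is a tuple $H=(u',(w_{j'})_{j'>j},h',\theta)$ in which
\begin{itemize}
\item $u'\in\mathcal U_j$;
\item $w_{j'}\in\mathbb Z^{\mathcal C_{j'}}$ and $\|w_{j'}-\hat u_{j'}\|_1\le\delta_{j'}k$;
\item $h'$ is a sum of at most $f$ steps, each adding an integer in $[-Q,Q]$ to one arm from one slot of the visit onwards;
\item $\theta$ is an integer in $[-QK,QK]$, representing the mean contribution of the stages below $j$.
\end{itemize}
It predicts
\[
\hat y_t(H)=\langle a_{j,t},u'\rangle+\sum_{j'>j}\langle a_{j',t},w_{j'}\rangle+\sum_{i\in S_t}h'_i(t)+\theta .
\]
The hypothesis \emph{fits} if at most $\gamma M$ slots of the batch are erased or satisfy
\[
|y_t-\hat y_t(H)|>W_j,\qquad W_j=5Q\sqrt{V_{j-1}/\gamma}.
\]
Set $\hat u_j=u'$ for any hypothesis that fits, and $\hat u_j=0$ if none does. At the end of the visit, add each group's $\hat u_J$ to $\hat x$, ignoring empty positions, and clip to $[0,Q]$.

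When $J=1$, the sets played do not depend on the observations, so \texttt{PGE} is non-adaptive.

\subsection{Illustrative Example}
The following count ignores constants and $\gamma$, and is meant only as intuition. Let $\ell=2$, and suppose one arm in $r^2$ is a target. Each play must carry $\log r$ bits, so a single stage needs $r^2$ targets per play, and hence $r^4$ arms. Two consecutive stages with $r_1=r_2=r$ do no better, since each gets half of the slots.

Now superpose the stages. Stage $1$ contributes $r$ targets, at density $r^{-2}$. Stage $2$ contributes $r^2$ targets, at density $r^{-1}$. Each uses only $r^3$ arms. Stage $2$ has $r$ times the variance of stage $1$, so it receives $\frac12\log r$ bits per play. Once it is subtracted, stage $1$ receives another $\frac12\log r$ bits.

\section{Analysis of \texttt{PGE}}
Throughout, $c$ and $C$ are positive constants that depend only on $\ell$, $Q$ and $\gamma$ (or $\varepsilon$), and may change from line to line. We take $K$ sufficiently large in terms of the same parameters.

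\subsection{Probability of Misidentification}
Assume that, for a sufficiently small constant $c_0\le\gamma$,
\begin{align}
\sum_{j=1}^J r_j^{-\beta/2}&\le c_0,\label{eq:A1}\\
\nu P\sum_{j=1}^J P_{j-1}^{\kappa-1}r_j^{\kappa}&\le\gamma/4,\label{eq:A2}\\
P^{1+\kappa}&\le K^{1-5\gamma}.\label{eq:A3}
\end{align}
By \eqref{eq:A1}, $\sum_j\delta_j\le\gamma$, and every $r_j$ exceeds any prescribed constant once $c_0$ is small enough.

Stage $j$ selects at most $kr_j\cdot(V_j/k)\cdot(P/P_j)=PP_{j-1}^{\kappa-1}r_j^\kappa$ arms in expectation. Thus, given the lists, \eqref{eq:A2} implies
\begin{equation}\label{eq:size}
\nu\,\E|S_t|\le\gamma/4 .
\end{equation}
Finally, $J\le\log_2K$, so $G=O(\ln K)$. By \eqref{eq:A3}, $k\ge K/(BGP)\ge2P^\kappa$. It follows that $k^{1+\ell/2}\ge kP\ge K/(BG)\ge\sqrt K$. Hence
\begin{equation}\label{eq:k}
V_j/k\le1/2,\qquad k\ge K^{1/(\ell+2)},\qquad f\ge\sqrt k-1 .
\end{equation}

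\begin{lemma}\label{lem:traffic}
Except with probability $Te^{-c\sqrt k}$, the following holds for every block and every $0\le t\le T$. The block has at most $(1-4\gamma)Gk$ changes in slots $t+1,\dots,t+BL$, and at most $f$ changes in slots $t+1,\dots,t+L$.
\end{lemma}

Call a placement \emph{good} if every group has at most $k$ targets and at most $\gamma k$ pairs of targets that share a stage-$1$ cell.

\begin{lemma}\label{lem:place}
If a visit starts with at most $(1-\gamma)Gk$ targets, its placement is good except with probability $e^{-c\sqrt k}$.
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app:load}.
\end{proof}

\begin{lemma}\label{lem:batch}
Condition on the levels at all times and on the history before a batch. Suppose the placement is good and the block has at most $f$ changes during the visit. Then, except with probability $e^{-ck}$, every active stage satisfies $\|\hat u_j-u_j\|_1\le\delta_jk$.
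\end{lemma}
\begin{proof}
See Appendix~\ref{app:batch}.
\end{proof}

\begin{proposition}\label{prop}
Under \eqref{eq:A1}--\eqref{eq:A3}, \texttt{PGE} has at most $8K/P$ stale arms in every slot $t\le T$, except with probability $T\exp(-K^{1/(3\ell+6)})$.
\end{proposition}
\begin{proof}
Fix levels that satisfy Lemma~\ref{lem:traffic}. We show by induction that every visit starts with at most $(1-\gamma)Gk$ targets. This holds for the first visit to each block, since initially $\hat x=x(0)$.

Suppose it holds for some visit, and that the conclusions of Lemmas~\ref{lem:place} and~\ref{lem:batch} hold throughout that visit. In any group, at most $2\gamma k$ targets share their stage-$1$ cell with another target. Every other target gives a non-zero sum to each cell that contains it. It can therefore be dropped at a stage $j<J$ only if $\hat u_j$ is wrong on its cell, which happens to at most $\delta_jk$ such targets. At most $\delta_Jk$ positions on the last list are estimated wrongly. So the group has at most $(2\gamma+\sum_j\delta_j)k\le3\gamma k$ errors, and clipping creates none.

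The new estimate thus differs from $x(t_0)$ on at most $3\gamma Gk$ arms of the block. At most $(1-4\gamma)Gk$ changes occur in the block between $t_0$ and its next visit. This completes the induction.

Between the starts of these two visits, both $\hat x(t)$ and $x(t)$ differ from $x(t_0)$ on at most $Gk$ arms of the block. Before its first visit, the block has at most $Gk$ stale arms. Hence at most $2BGk\le8K/P$ arms are stale at any time. A union bound over visits and batches, together with \eqref{eq:k}, gives the stated probability.
\end{proof}

\subsection{Limits on Any Player}
For the lower bounds, let the noise be $\mathcal N(0,\sigma^2)$, and let $I_e$ toggle between two adjacent levels in the first slot of episode $e$. Fix $t\ge\ell K$ and $1\le n\le K$. The \emph{window} consists of the last $n$ episodes begun by slot $t$, truncated at $t$. It has at most $n\ell$ slots.

Reveal to the player the levels just before the window. Condition on everything before the window and on the player's internal randomness. Let $b\in\{0,1\}^K$ mark the arms toggled an odd number of times in the window, and let $Y$ denote the observations in the window. We may regard the player's estimate at time $t$ as a vector $\hat b\in\{0,1\}^K$. Put $D=\E\|\hat b-b\|_0$. The following bounds hold for every value of the conditioning.

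\begin{lemma}\label{lem:floor}
If $n\le K\nu/(64\ell)$, then $D\ge n/2$.
\end{lemma}

\begin{lemma}\label{lem:need}
If $I(b;Y)<n(\ln(K/n)-3)$, then $D>n/\ln(eK/n)$.
\end{lemma}

\begin{lemma}\label{lem:info}
We have $I(b;Y)\le\frac{n\ell}{2}\ln(CA)$, where
\[
A=\begin{cases}
\min\{1/\nu,\ n\ln K\}&\text{for every player},\\
1+n/(K\nu)&\text{for every non-adaptive player}.
\end{cases}
\]
\end{lemma}
\begin{proof}
The three lemmas are proved in Appendix~\ref{app:lower}.
\end{proof}

\subsection{On the Minimax Staleness}
In both theorems, fix $\ell$, $Q$ and $\varepsilon>0$, let $K$ be sufficiently large, and let
\[
2\ell K\le T\le\exp\big(K^{1/(4\ell+8)}\big).
\]
The constants do not depend on $K$, $T$, $\sigma$ or $m$.

\begin{theorem}\label{thm:ad}
If $\ell\ge3$, then
\[
c\left(K\nu+\frac{K^{2/(\ell+2)}}{\ln^2K}\right)\le\Phi\le C\left(K\nu+K^{2/(\ell+2)+\varepsilon}\right).
\]
If $\ell\in\{1,2\}$, then
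\[
c\left(\frac{K\nu^{\ell/2}}{\ln(e/\nu)}+\frac{K^{2/(\ell+2)}}{\ln^2K}\right)\le\Phi\le C\left(K\nu^{\ell/2-\varepsilon}+K^{2/(\ell+2)+\varepsilon}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:na}
For every $\ell\ge1$,
\[
\frac{c\,K\nu^{\ell/(\ell+2)}}{\ln(e/\nu)}\le\Phi_{\rm NA}\le C\,K\nu^{\ell/(\ell+2)-\varepsilon}.
\]
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:main}.
\end{proof}

\section{Discussion on Staleness}
{\bf Fixed noise:} Take $m=K$ and a fixed $\sigma>0$, as in~\cite{ghatak}. With three plays per change, the optimal latency is $\Theta(K\sigma^2)$ slots. The constants in Lemma~\ref{lem:floor} are absolute, so the latency is $\Omega(K\sigma^2)$ for every $\ell\le K\sigma^2/64$. Allowing $\log_2K$ plays per change instead of three therefore improves the optimal latency by at most a constant factor.

{\bf No noise:} For $\sigma=0$ and $m=K$, both theorems give $K^{2/(\ell+2)+o(1)}$. Even one play per change keeps all but $K^{2/3+o(1)}$ arms up to date. Adaptivity improves the exponent only in the presence of noise or a limit on the set size.

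{\bf A wireless example:} Consider an idealized version of the industrial network of~\cite{ghatak}, in which a blockage changes a link's mean by a common amount, so that $Q=1$. Suppose a multicast reaches at most $\sqrt K$ devices, $\sigma^2\le K^{-1/2}$, and there are three probes per blockage event. The optimal number of stale links is $\Theta(K)$ with unicast probes, $K^{7/10+o(1)}$ with a fixed multicast schedule, and $\Theta(\sqrt K)$ with \texttt{PGE}.

\section{Conclusion}
We have determined the exponents of the backlog of unidentified changes for every fixed number of plays per change, with and without adaptivity. When noise or set size is the bottleneck, three plays per change give the optimal order.

The results have limits. The upper bounds need means on a known grid, whereas~\cite{ghatak} allows real-valued changes. The decoder uses exhaustive search. All slots are devoted to identification, and we make no claim about regret. It remains open whether two plays per change attain $O(K\nu)$.

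\appendices

\section{Proofs of Lemmas~\ref{lem:traffic} and~\ref{lem:place}}\label{app:load}
By \eqref{eq:k}, factors polynomial in $K$ can be absorbed into $e^{-c\sqrt k}$.

{\bf Lemma~\ref{lem:traffic}:} The number of changes to a block in an interval is at most the number of episodes that meet the interval and have $I_e$ in the block. This number is binomial. Since $J\le\gamma G$,
\[
L/\ell\le(1+\gamma)(1-6\gamma)Gk=(1-5\gamma-6\gamma^2)Gk .
\]
For an interval of $BL$ slots, the mean is at most
\[
(BL/\ell+2)(1/B+1/K)\le(1-5\gamma)Gk .
\]
By Chernoff's bound, the count exceeds $(1-4\gamma)Gk$ with probability at most $e^{-ck}$. For an interval of $L$ slots, the mean is at most $2Gk/B\le f/6$, so the count exceeds $f$ with probability at most $2^{-f}$. Take a union bound over blocks and intervals.

{\bf Lemma~\ref{lem:place}:} The number of targets in a group is hypergeometric with mean at most $(1-\gamma)k$. Chernoff's bound also holds for sampling without replacement~\cite{hoeffding}, so this number exceeds $k$ with probability at most $e^{-ck}$.

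Condition on the set of at most $k$ targets in the group, and let $q=\lceil\sqrt k\rceil$. The probability that some stage-$1$ cell has $q$ or more targets is at most
\[
kr_1\binom kq(kr_1)^{-q}\le k/q!.
\]
Place the targets one at a time. Let $X_s$ be the number of earlier targets in the cell of the $s$-th target, truncated at $q$. Its conditional mean is at most
\[
\frac{k\,(P/r_1)}{kP-k}\le\frac2{r_1}\le\frac\gamma4 .
\]
Since $e^x\le1+2x$ on $[0,1]$, we get $\E\exp(\sum_sX_s/q)\le\exp(\gamma k/(2q))$. Hence
\[
\PP\Big(\sum_sX_s>\gamma k\Big)\le e^{-\gamma k/(2q)}.
\]
When no cell has $q$ targets, $\sum_sX_s$ is exactly the number of pairs that share a cell. A union bound over the groups completes the proof. \qed

\section{Proof of Lemma~\ref{lem:batch}}\label{app:batch}
Under the conditioning, the lists, the vectors $u_j$ and the drift $h$ are fixed, and the slots of the batch are independent. We define $y_t$ by \eqref{eq:y} also in erased slots.

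If a group's stage-$1$ cells contain $n_1,n_2,\dots$ targets, then $\sum_s n_s^2\le k+2\gamma k\le2k$. Subdividing or discarding cells cannot increase this sum. Since $|z_i|\le Q$, we have $u_j\in\mathcal U_j$ for every active stage.

Fix an active stage $j$. Let $\mathcal H_j$ be the family of tuples defined like hypotheses, but with the constraint on $w_{j'}$ replaced by
\[
\|w_{j'}-u_{j'}\|_1\le2\delta_{j'}k .
\]
This family does not depend on the randomness of the batch. It contains
\[
H^\circ=(u_j,(u_{j'})_{j'>j},h,\theta^\circ),
\]
where $\theta^\circ$ is an integer nearest to $\E\sum_{j'<j}\langle a_{j',t},u_{j'}\rangle$. Call a tuple \emph{far} if $\|u'-u_j\|_1>\delta_jk$.

{\bf Step 1: $H^\circ$ fits.} We have
\[
y_t-\hat y_t(H^\circ)=\sum_{j'<j}\langle a_{j',t},u_{j'}\rangle-\theta^\circ+\sum_{i\in S_t}\eta_i(t).
\]
Its mean has absolute value at most $1/2$. By \eqref{eq:size} and $V_{j'}\ge2V_{j'-1}$, its variance is at most
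\[
\sum_{j'<j}\frac{V_{j'}}k\|u_{j'}\|_2^2+\sigma^2\E|S_t|\le4Q^2V_{j-1}+1\le5Q^2V_{j-1}.
\]
Since $(W_j-1/2)^2\ge20Q^2V_{j-1}/\gamma$, Chebyshev's inequality shows that its absolute value exceeds $W_j$ with probability at most $\gamma/4$. By \eqref{eq:size} and Markov's inequality, the slot is erased with probability at most $\gamma/4$. By Hoeffding's inequality, $H^\circ$ fits except with probability $e^{-\gamma^2M/2}$.

{\bf Step 2: the size of $\mathcal H_j$.} Splitting a vector into its positive and negative parts gives
\[
\#\{v\in\mathbb Z^N:\|v\|_1\le s\}\le\binom{2N+\lfloor s\rfloor}{\lfloor s\rfloor}\le\big(e(1+2N/s)\big)^s .
\]
A member of $\mathcal U_j$ is supported on at most $k$ of at most $kr_j$ coordinates, and has $\|u\|_1\le2Qk$. Hence $|\mathcal U_j|\le(Cr_j)^k$. By \eqref{eq:A1}, the logarithm of the number of choices for all the $w_{j'}$ is at most
\[
\sum_{j'>j}2\delta_{j'}k\ln\big(e(1+r_{j'}/\delta_{j'})\big)\le Ck\sum_{j'}r_{j'}^{-\beta/2}\le Ck .
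\]
There are at most $((2Q+1)KL)^f(2QK+1)\le e^k$ choices for $(h',\theta)$, because $L\le CK$ and $f\ln K=o(k)$. Thus
\begin{equation}\label{eq:count}
|\mathcal H_j|\le(Cr_j)^k .
\end{equation}

{\bf Step 3: no far tuple fits.} We use the following case of the Kolmogorov--Rogozin inequality~\cite{rogozin}. If $\xi_1,\dots,\xi_N$ are independent Bernoulli$(\rho)$ variables with $\rho\le1/2$, and $|\alpha_s|\ge1$ for all $s$, then $\sum_s\alpha_s\xi_s$ lies in any given interval of length $1/2$ with probability at most $C/\sqrt{\rho N}$, for an absolute constant $C$.

Fix a far $H\in\mathcal H_j$. By Cauchy--Schwarz,
\[
\|u'-u_j\|_0\ge\frac{\|u'-u_j\|_1^2}{\|u'-u_j\|_2^2}\ge\frac{\delta_j^2k}{8Q^2}.
\]
In each slot, $\hat y_t(H)-\hat y_t(H^\circ)$ is an affine function of the independent cell selections, with fixed integer coefficients. The difference $h'(t)-h(t)$ affects at most $2f$ cells. Moreover $2f\le\delta_j^2k/(16Q^2)$, since $\delta_j^2\ge K^{-2\beta}$. So at least $\delta_j^2k/(16Q^2)$ cells of $\mathcal C_j$ have non-zero coefficients. Condition on all other selections and apply the inequality with $\rho=V_j/k$:
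\[
\PP\big(|\hat y_t(H)-\hat y_t(H^\circ)|\le2W_j\big)\le\frac{CW_j}{\delta_j\sqrt{V_j}}\le Cr_j^{\beta-\kappa/2}=Cr_j^{-(1+12\gamma)/\ell}.
\]
If both $H$ and $H^\circ$ fit, this event occurs in at least $(1-2\gamma)M\ge(1-9\gamma)\ell k$ slots. The probability of that is at most
\[
2^M\big(Cr_j^{-(1+12\gamma)/\ell}\big)^{(1-9\gamma)\ell k}\le\big(Cr_j^{-1-\gamma}\big)^k,
\]
because $(1+12\gamma)(1-9\gamma)\ge1+\gamma$ for $\gamma\le1/100$. By \eqref{eq:count}, the probability that $H^\circ$ and some far tuple both fit is at most $(Cr_j^{-\gamma})^k$. This $C$ does not depend on $c_0$, so the bound is at most $e^{-k}$ when $c_0$ is small enough.

{\bf Step 4: cancellation.} Except with probability $e^{-ck}$, the conclusions of Steps 1 and 3 hold for all active stages. We argue by downward induction on $j$. Suppose $\|\hat u_{j'}-u_{j'}\|_1\le\delta_{j'}k$ for all active $j'>j$. Then $H^\circ$ is one of the decoder's hypotheses, and every hypothesis belongs to $\mathcal H_j$ by the triangle inequality. The decoder therefore finds a hypothesis that fits, and that hypothesis is not far. \qed

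\section{Proofs of Lemmas~\ref{lem:floor}--\ref{lem:info}}\label{app:lower}
For a slot $s$ of the window, let $b(s)$ mark the arms toggled an odd number of times in the window so far. The observation in slot $s$ is equivalent to
\[
Y_s=U_s+\sigma\sqrt{|S_s|}\,Z_s,\qquad U_s=\sum_{i\in S_s}\chi_ib_i(s),
\]
where the signs $\chi_i\in\{\pm1\}$ are known and the $Z_s$ are independent standard normal variables.

{\bf Lemma~\ref{lem:floor}:} We adapt the change-of-measure argument of~\cite{acd}. Fix an episode $e$ of the window. Let $\PP_i$ be the joint law of the other draws and $Y$ when $I_e=i$. Let $\PP_0$ be their law when this toggle is omitted. Put $\tau=K^{-1}\sum_i{\rm TV}(\PP_0,\PP_i)$.

If $\sigma>0$, the chain rule gives
\[
\sum_i{\rm KL}(\PP_0\|\PP_i)\le\E_0\sum_s\sum_{i\in S_s}\frac1{2\sigma^2|S_s|}\le\frac{n\ell}{2\sigma^2}.
\]
The inequalities of Pinsker and Jensen then give $\tau\le\sqrt{n\ell/(4K\sigma^2)}$. Also, $\PP_0$ and $\PP_i$ can be coupled to agree until arm $i$ is played, so $\tau\le n\ell m/K$. Since $n\ell\le K\nu/64$, one of these bounds yields $\tau\le1/16$.

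We may assume $D<n$. Let $b^0$ be the parity vector of the other draws. Under $\PP_i$, it differs from $b$ exactly in coordinate $i$. Therefore
\[
\frac1K\E_0\|\hat b-b^0\|_0\le\frac{D+1}K+\tau\le\frac1{32}+\tau ,
\]
and so
\[
\PP(I_e\text{ is stale})=\frac1K\sum_i\PP_i(\hat b_i=b^0_i)\ge1-\frac1{32}-2\tau\ge\frac34 .
\]
Sum over $e$ and subtract the expected number of pairs of equal draws. This gives $D\ge3n/4-n^2/(2K)\ge n/2$. \qed

{\bf Lemma~\ref{lem:need}:} Given its weight $w\le n$, the vector $b$ is uniform over $\binom Kw\ge(K/n)^w$ values. Counting the arms drawn exactly once gives $\E w\ge n(1-n/K)$. Hence its entropy satisfies
\[
{\rm H}(b)\ge n(1-n/K)\ln(K/n)\ge n\ln(K/n)-n .
\]
By subadditivity and concavity, ${\rm H}(b\mid Y)\le{\rm H}(b\oplus\hat b)\le D\ln(eK/D)$. Put $\Lambda=\ln(eK/n)$. If $D\le n/\Lambda$, the last bound is at most $(n/\Lambda)(\Lambda+\ln\Lambda)\le2n$. Then $I(b;Y)\ge n(\ln(K/n)-3)$, contrary to the hypothesis. \qed

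{\bf Lemma~\ref{lem:info}:} A play with large conditional variance must move the posterior marginals, and their total movement is limited. This idea was suggested by the dependence balance bounds of~\cite{hw}.

Let $\mathcal F_s$ be generated by the observations up to slot $s$, and put
\[
p_s^-=\E[b(s)\mid\mathcal F_{s-1}],\qquad p_s=\E[b(s)\mid\mathcal F_s],\qquad v_s=\Var(U_s\mid\mathcal F_{s-1}).
\]
Then $\E[p_s\mid\mathcal F_{s-1}]=p_s^-$, and both vectors have coordinate sum at most $n$. In a slot with a toggle, $p^-_{s,i}=\lambda p_{s-1,i}+1/K$, where $\lambda=1-2/K$. In every other slot, $p_s^-=p_{s-1}$.

{\it Two bounds on the movement.} Let $\psi(u)=-u\ln u$, and consider the potentials
\[
\Gamma(p)=\sum_ip_i(1-p_i),\qquad \Psi(p)=\sum_i\psi(p_i).
\]
Both are non-negative and start at zero.

A toggle replaces $\Gamma$ by $\lambda^2\Gamma+1-1/K\le\Gamma+1$. An observation lowers its expectation by $\E\|p_s-p_s^-\|_2^2$. Thus
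\begin{equation}\label{eq:l2}
\sum_s\E\|p_s-p_s^-\|_2^2\le n .
\end{equation}
Since $\psi$ is subadditive and $\psi(\lambda u)\le\psi(u)+2u/K$, a toggle raises $\Psi$ by at most $2+\ln K$. For observations, use
\[
u\ln(u/u')-u+u'\ge\frac{(u-u')^2}{2(u+u')},
\]
where terms with $u=u'=0$ are read as zero. With Cauchy--Schwarz, this gives
\[
\E[\Psi(p_s^-)-\Psi(p_s)]\ge\E\sum_i\frac{(p_{s,i}-p^-_{s,i})^2}{2(p_{s,i}+p^-_{s,i})}\ge\frac{\E\|p_s-p_s^-\|_1^2}{4n}.
\]
Therefore
\begin{equation}\label{eq:l1}
\sum_s\E\|p_s-p_s^-\|_1^2\le4n^2(2+\ln K).
\end{equation}

{\it The bound in terms of $\sigma$.} For $\sigma>0$, the chain rule and the Gaussian maximum-entropy bound give
\begin{equation}\label{eq:gauss}
I(b;Y)\le\sum_s\frac12\E\ln\left(1+\frac{v_s}{\sigma^2|S_s|}\right).
\end{equation}
The estimator $Y_s$ of $U_s$ has conditional mean squared error $\sigma^2|S_s|$, and $\E[U_s\mid\mathcal F_s]$ does at least as well. By the law of total variance,
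\[
v_s\le\sigma^2|S_s|+|S_s|\,\E[\|p_s-p_s^-\|_2^2\mid\mathcal F_{s-1}].
\]
Pad the sum to $n\ell$ terms, and use \eqref{eq:l2} and Jensen's inequality. This yields $I(b;Y)\le\frac{n\ell}2\ln(2+\sigma^{-2})$.

{\it The bounds in terms of $m$ and $n$.} We have $I(b;Y)\le{\rm H}(U\mid Z)$, where $U=(U_s)$ and $Z=(Z_s)$. For each fixed $Z$, the player acts as a deterministic player who observes $U_s$ exactly. It therefore suffices to bound ${\rm H}(U)$ when $\sigma=0$.

An integer-valued variable with variance $v$ has entropy at most $\frac12\ln(2\pi e(v+1/12))$~\cite{ct}. By the chain rule, padding and Jensen's inequality,
\begin{equation}\label{eq:int}
{\rm H}(U)\le\frac{n\ell}2\ln\left(2\pi e\Big(\frac1{n\ell}\sum_s\E v_s+\frac1{12}\Big)\right).
\end{equation}
Now $U_s$ is $\mathcal F_s$-measurable, so
\[
U_s-\E[U_s\mid\mathcal F_{s-1}]=\sum_{i\in S_s}\chi_i(p_{s,i}-p^-_{s,i}).
\]
Its square is at most both $m\|p_s-p_s^-\|_2^2$ and $\|p_s-p_s^-\|_1^2$. By \eqref{eq:l2} and \eqref{eq:l1},
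\[
\sum_s\E v_s\le\min\{mn,\ 4n^2(2+\ln K)\}.
\]
Together with the bound in terms of $\sigma$, this proves the claim for every player.

{\it Non-adaptive players.} Here $S_s$ is fixed. Replacing a draw $I_e$ by an independent copy $I_e'$ changes $U_s$ by at most $\mathbf 1\{I_e\in S_s\}+\mathbf 1\{I'_e\in S_s\}$. The Efron--Stein inequality gives
\[
\E v_s\le\Var U_s\le2n|S_s|/K .
\]
Substitute this into \eqref{eq:gauss}, using Jensen's inequality, if $\nu=\sigma^2$. Substitute it into \eqref{eq:int} if $\nu=1/m$. \qed

\section{Proofs of Theorems~\ref{thm:ad} and~\ref{thm:na}}\label{app:main}
{\bf Lower bounds:} At least half of the slots $t\le T$ satisfy $t\ge\ell K$, so it suffices to bound $D$. By Lemmas~\ref{lem:need} and~\ref{lem:info},
\begin{equation}\label{eq:crit}
e^3(CA)^{\ell/2}<K/n\quad\Longrightarrow\quad D>\frac n{\ln(eK/n)} .
\end{equation}
Let $c'>0$ be a sufficiently small constant.
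\begin{itemize}
\item Take $n=\lfloor c'K^{2/(\ell+2)}/\ln K\rfloor$ and use $A\le n\ln K$. Then \eqref{eq:crit} gives $D\ge cK^{2/(\ell+2)}/\ln^2K$.
\item If $K\nu\ge64\ell$, take $n=\lfloor K\nu/(64\ell)\rfloor$ in Lemma~\ref{lem:floor} to get $D\ge cK\nu$. If $K\nu<64\ell$, this bound follows from the previous one. This settles every $\ell\ge2$.
\item For $\ell=1$, take $n=\lfloor c'K\sqrt\nu\rfloor$ and use $A\le1/\nu$. This gives $D\ge cK\sqrt\nu/\ln(e/\nu)$.
\item For a non-adaptive player, take $n=\lfloor c'K\nu^{\ell/(\ell+2)}\rfloor$. Then $A\le2\nu^{-2/(\ell+2)}$, and $D\ge cK\nu^{\ell/(\ell+2)}/\ln(e/\nu)$.
\end{itemize}
In the last two cases, $n\ge1$ for large $K$ because $\nu\ge1/K$.

{\bf Adaptive upper bounds:} For the permitted horizons, the failure probability in Proposition~\ref{prop} is at most $1/K$. So \eqref{eq:A1}--\eqref{eq:A3} imply $\Phi\le8K/P+1$.

Choose a positive integer constant $a$ with $\sum_{j\ge1}2^{-(a+j)\beta/2}\le c_0$. Given a power of two $P\ge2^{a+1}$, let $J$ be the largest integer with $\sum_{j\le J}(a+j)\le\log_2P$. Set $r_j=2^{a+j}$ for $j<J$, and $r_J=P/P_{J-1}$. Then \eqref{eq:A1} holds, and
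\[
2^{a+j}\le r_j\le4^{a+j},\qquad P_{j-1}\ge2^{j(j-1)/2},\qquad J\le\sqrt{2\log_2P}.
\]
If $\ell\ge3$, then $\kappa\le4/5$, and
\[
P\sum_jP_{j-1}^{\kappa-1}r_j^\kappa\le P\sum_{j\ge1}4^{a+j}\,2^{-j(j-1)/10}\le C_1P .
\]
If $\ell\le2$, then $\kappa>1$, and
\[
P\sum_jP_{j-1}^{\kappa-1}r_j^\kappa=P\sum_jP_j^{\kappa-1}r_j\le P^\kappa J\,4^{a+J}\le C_1P^{\kappa+\gamma}.
\]
Here $C_1$ is a constant. Put $\alpha=1$ in the first case and $\alpha=\kappa+\gamma$ in the second, and let
\[
P^\star=\min\left\{\Big(\frac{\gamma}{4C_1\nu}\Big)^{1/\alpha},\ K^{(1-5\gamma)/(1+\kappa)}\right\}.
\]
If $P^\star\ge2^{a+1}$, let $P$ be the largest power of two not exceeding $P^\star$. Then \eqref{eq:A2} and \eqref{eq:A3} hold, so $\Phi\le CK/P^\star$. If $P^\star<2^{a+1}$, the same bound follows from $\Phi\le K$. Hence
\[
\Phi\le C\left(K\nu^{1/\alpha}+K^{1-(1-5\gamma)/(1+\kappa)}\right).
\]
As $\gamma\to0$, the exponent in the second term tends to $2/(\ell+2)$, and $1/\alpha\to\ell/2$ when $\ell\le2$. Choosing $\gamma$ small in terms of $\varepsilon$ proves Theorem~\ref{thm:ad}.

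{\bf Non-adaptive upper bound:} Take $J=1$ and $r_1=P=\lfloor P^\star\rfloor$, where now
\[
P^\star=\Big(\frac\gamma4\,\nu^{-(1-5\gamma)}\Big)^{1/(1+\kappa)} .
\]
Conditions \eqref{eq:A2} and \eqref{eq:A3} hold because $1/K\le\nu\le1$. If $P^\star$ exceeds a suitable constant, then \eqref{eq:A1} holds too, and Proposition~\ref{prop} gives $\Phi_{\rm NA}\le CK/P^\star$. Otherwise this bound is trivial. Since $(1-5\gamma)/(1+\kappa)\to\ell/(\ell+2)$ as $\gamma\to0$, Theorem~\ref{thm:na} follows. \qed

\end{document}
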